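# The Sharp Competitive Ratio of the Explore/Exploit Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langford, Zinkevich and Kakade studied an agent that chooses between exploring and exploiting for T rounds, knowing the optimal exploitation value up to a factor φ. They placed the randomized competitive ratio between Ω(log u / log log u) and 1 + ln u, where u = min(T, φ). We improve both bounds and show that the ratio is asymptotic to

$$\Lambda(T,\varphi)=\inf_{\eta>0}\frac{T^{\eta}(1-\varphi^{-\eta})}{e\,\eta},$$

with additive error O(log log u). There is a transition at φ = T². For φ = T^θ with θ < 2, the ratio is 1 + (ln φ)/e − o(1). For θ > 2, it is Λ − κ(θ) ln ln T + O(1), with an explicit κ(θ) > 0.

## 1 Introduction

Time spent improving a policy is time in which that policy earns nothing. Langford, Zinkevich and Kakade [5] isolated this conflict in a model where even the optimal algorithm must pay for its exploration. Their main lower bound, Theorem 2.17, concerns an agent who knows the horizon and a range for the optimal exploitation value. It misses their upper bound by a log log factor. We know of no later improvement of either bound.

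The closest related problems are online search and one-way trading, studied by El-Yaniv, Fiat, Karp and Turpin [3]. We borrow two ideas from them. One is to view a randomized stopping rule as a gradual sale, and the other is to guard against the threat that no better offer will come. For one-way trading with prices in [1, φ] and no final forced sale, the optimal ratio is 1 + ln φ (see [6]). Damaschke, Ha and Tsigas [2] allow the price bounds to vary with time. In the explore/exploit model an offer decays only as fast as the remaining time, and this changes the leading constant.

Our lower bounds apply Yao's principle [7] to martingales. The use of martingales as hard instances comes from prophet inequalities for dependent variables, as in Hill and Kertz [4]. Allaart [1] treats discounted sequences, without our monotonicity constraint.

The contributions are:

1. An algorithm with competitive ratio 1 + Λ, and a lower bound that matches it, including the leading constant, uniformly in T and φ.
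2. The lower-order terms on each side of the transition φ = T².
3. The exact ratio when only T is known, and a proof that not knowing T costs a constant factor when φ is known.

### 1.1 The abstract model

We use the model of [5]. An adversary fixes values 0 ≤ R₀ ≤ R₁ ≤ ⋯. After j explorations the agent sees R_j. In each of T rounds it either exploits, earning R_j, or explores, earning nothing and increasing j by one. The optimal reward is

$$C_*=\max_{0\le j<T}(T-j)R_j=t_{\rm opt}R_{\rm opt}.$$

Knowledge of R_min and R_max is the promise that R_min ≤ R_opt ≤ R_max. We scale so that R_min = 1 and R_max = φ.

Throughout, *time* t means that t rounds remain, so time decreases during the game. If the value at time t is r, we call tr the *price*. It is the reward for exploiting from then on.

### 1.2 The analysis

The competitive ratio of a randomized algorithm is the supremum, over admissible problems, of C_* divided by its expected reward. Let c(T, φ) be the infimum of this ratio over algorithms that know T, R_min and R_max.

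To prove a lower bound c, it suffices to give a distribution on problems under which every deterministic algorithm earns at most E C_*/c in expectation.

## 2 Competitive Analysis

We begin with two known reductions.

**Lemma 2.1.** *(Monotonic algorithms, [5, Lemma 2.15]) If T is known, every algorithm can be replaced by one that never explores after exploiting and earns at least as much on every sequence.*

Thus an algorithm that knows T is a rule for accepting one price. A *fractional algorithm* starts with mass c and deterministically commits some of it in each round. It gains the committed mass times the price.

**Lemma 2.2.** *(Fractional algorithms, as in [3]) If a fractional algorithm with mass c always gains at least C_\*, then c(T, φ) ≤ c.*

*Proof.* Draw a uniform number in (0, c), and start exploiting when the total committed mass first exceeds it. The expected reward is the fractional gain divided by c. □

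### 2.1 Results

**Theorem 2.3.** *(Know R_max, R_min and T, sharp randomized ratio)*

*(a) There is an absolute constant K such that, for all T ≥ 1 and φ ≥ 1,*

$$\Lambda-K\ln(2+\Lambda)\le c(T,\varphi)\le\Lambda+1,\qquad \Lambda=\Lambda(T,\varphi).$$

*Here (ln u)/e ≤ Λ ≤ ln u for u = min(T, φ), and Λ = (ln φ)/e when φ ≤ T².*

*(b) For every ε > 0 there is δ > 0 such that, uniformly for 1 ≤ φ ≤ T^{2−ε},*

$$c(T,\varphi)=1+\frac{\ln\varphi}{e}-O(T^{-\delta}).$$

*(c) For fixed θ > 2, with κ(θ) > 0 defined in (7), as T → ∞,*

$$c(T,T^\theta)=\Lambda(T,T^\theta)-\kappa(\theta)\ln\ln T+O(1).$$

The table compares the bounds for randomized algorithms.

| Knowledge | Lower bound in [5] | Upper bound in [5] | This paper |
|---|---|---|---|
| T | Ω(log T / log log T) | 1 + ln T | exactly H_T = 1 + 1/2 + ⋯ + 1/T |
| R_max, R_min | Ω(log φ / log log φ) | 1 + ln φ | at least 0.405 ln φ |
| T, R_max, R_min | Ω(log u / log log u) | 1 + ln u | between Λ − K ln(2+Λ) and Λ + 1 |

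For φ = T, T² and T³, the optimal ratio grows as approximately 0.368 ln T, 0.736 ln T and 0.929 ln T. The earlier upper bound is 1 + ln T in all three cases.

Part (a) is proved in Section 2.4, and parts (b) and (c) in Section 2.5.

### 2.2 Knowledge of T only

This case shows the lower bound method in its simplest form.

**Theorem 2.4.** *(Know T, exact randomized ratio) The optimal competitive ratio is H_T.*

*Proof.* For the upper bound we adjust the distribution in [5, Theorem 2.7]. Exploit for exactly the last n rounds with probability 1/(nH_T). Each n ≤ t_opt contributes at least R_opt/H_T, for a total of C_*/H_T.

For the lower bound, fix a large M and start at value 1. On passing from time n+1 to time n ≥ 1, independently multiply the value by M with probability 1/(n(M−1)). The price is a martingale, so every algorithm earns at most T in expectation.

The optimum is at least the price at the last jump, or T if there is no jump. The expected value at time n+1 is T/(n+1), so

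$$E[\text{price at }n;\ \text{jump at }n]=\frac{T}{n+1}\cdot\frac{M}{M-1}.$$

From any time, the probability of no further jump is at least 1 − H_T/(M−1). Hence E C_* ≥ T H_T (1 − H_T/(M−1)). Let M → ∞. □

### 2.3 Knowledge of R_max and R_min

By Theorem 2.3, ratio 1 + (ln φ)/e is achievable for every known T, however large. This fails when T is hidden, since 0.405 > 1/e.

**Theorem 2.5.** *(Know R_max and R_min, randomized lower bound) Every algorithm that does not know T has competitive ratio at least (9/16) log₄ φ ≥ 0.405 ln φ.*

*Proof.* Let N = ⌊log₄ φ⌋ and R_j = 4^{min(j,N)}. Draw T with Pr[T ≥ n] = 4^{1−n} for n ≥ 1.

An exploitation in round n that follows i earlier exploitations earns at most 4^{n−1−i}. Its expected reward is therefore at most 4^{−i}, so every algorithm earns at most 4/3. On the other hand, E C_* ≥ E R_{T−1} ≥ (3/4)(N+1). □

### 2.4 Knowledge of R_min, R_max, and T

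Both bounds use a parameter k ∈ (0, 1] that weighs time against value. Put

$$\alpha=k^{k/(1-k)},\qquad \beta=k\alpha=k^{1/(1-k)},$$

with α = β = 1/e at k = 1. For X, Y ≥ 0 define

$$\ell_k(X,Y)=\alpha\big((1-k)X+kY\big),\qquad F(X,Y)=\inf_k\ell_k(X,Y).$$

We also need a curve, parametrized by σ ≥ 0:

$$z(\sigma)=\frac1{1-k}\ln\Big(1+\frac{1-k}{k}(1-e^{-\sigma})\Big),\qquad x=\sigma-kz,\qquad y=x+z.$$

At k = 1 we take z = 1 − e^{−σ}. Direct calculation gives

$$
\begin{gathered}
z'=e^{-y}/k,\qquad x'=1-e^{-y},\qquad e^{-kz(\infty)}=\alpha,\\
\ell_k(x,y)=\alpha\sigma,\qquad 0\le x\le\sigma\le y\le\sigma+\ln(1/k).
\end{gathered}\tag{1}
$$

Let μ_x, μ_y, μ_z be the means of x, y, z when σ is exponential with mean 1. For k < 1, integration gives μ_y = ln(1/k)/(1−k), and (1) gives (1−k)μ_x + kμ_y = 1.

**Lemma 2.6.** *(The function F) F is nondecreasing in each variable and homogeneous of degree one. It satisfies min(X,Y)/e ≤ F ≤ min(X,Y) and F(ln T, ln φ) = Λ(T, φ).*

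*For X, Y > 0 and θ = Y/X, the infimum is attained at some k = k(θ) with ln(1/k) ≤ θ. If θ ≤ 2, then k = 1. If θ > 2, then k < 1 is smooth in θ and μ_y = θμ_x.*

*The function Φ(θ) = F(1, θ) is C¹. It equals θ/e for θ ≤ 2. For θ > 2 it is smooth, with 0 < −Φ″(θ) ≤ C/θ² for an absolute constant C.*

*Proof.* We have dα/dk = −αμ_z, so α decreases from 1 to 1/e. This gives the bounds on F, and also

$$\partial_k\ell_k(X,Y)=\alpha(Y\mu_x-X\mu_y).$$

With s = ln(1/k),

$$\frac{\mu_x}{\mu_y}=\chi(s):=\frac1s-\frac1{e^s-1}.$$

This is the mean of the density proportional to e^{−sw} on [0, 1], and −χ′ is its variance. So χ decreases from 1/2 to 0, while −χ′ is positive, continuous on [0, ∞), and asymptotic to s^{−2}. The minimizer is therefore s = 0 for θ ≤ 2, and the solution of χ(s) = 1/θ otherwise. Since χ(s) ≤ 1/s, we get s ≤ θ.

The minimum is Y/e in the first case and αY/μ_y in the second. Now put X = ln T, Y = ln φ and η = s/Y in the definition of Λ. The expression becomes Y e^{s/θ−1}(1−e^{−s})/s, whose logarithmic derivative in s is 1/θ − χ(s). It has the same minimizer, and the same minimum because ln α = sχ(s) − 1. If XY = 0, both F and Λ vanish.

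Finally, the envelope theorem gives Φ′ = β = e^{−λ(s)}, where λ(s) = s/(1−e^{−s}). For θ > 2 it follows that −θ²Φ″ = λ′e^{−λ}/(−χ′), which is positive and bounded. □

The algorithm will protect the best price seen so far while holding back mass for later improvements. The amount held back depends on the time and on the gain already secured.

**Definition 2.7.** A *reserve* is a function W(t, G) ≥ 0 on [1, T] × (0, ∞) that is nondecreasing in t. Given a time t₀, gain G₀, mass m₀ and value r ∈ [1, φ], a *plan* is a measure ν on (0, t₀] of total mass at most m₀ such that, with G(t) = G₀ + r∫_{(t,t₀]} s dν(s),

$$m_0-\nu((t,t_0])\ge W(t,G(t))\quad(1\le t<t_0),\qquad G(0)\ge t_0r.$$

The reserve is *safe* if a plan exists whenever m₀ ≥ W(t₀, G₀).

**Lemma 2.8.** *(Safe reserves) (i) If W is safe, then*

$$c(T,\varphi)\le\sup_{t\in[1,T],\ r\in[1,\varphi]}\ \inf_{G>0}\Big(W(t,G)+\frac G{tr}\Big).$$

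*(ii) Suppose that for each t₀ and r, with P = t₀r, some minimizer G_\* of W(t₀, G) + G/P admits a plan starting from gain G_\* and mass W(t₀, G_\*). Then W is safe.*

*Proof.* (i) Start with any mass larger than the right side. Call a round a *record* if its value lies in [1, φ] and its price exceeds that of all earlier records. At the first record, commit mass G/(tr), with G chosen so that at least W(t, G) remains.

At every record, including the first, adopt a plan for the current state and discard the previous plan. At time n commit ν((n−1, n]). Count only the gain predicted by the plan; the true gain is at least as large, since values never decrease. The reserve condition then holds at the start of every later round, so a new plan is always available. The last record has price C_*, and its plan is completed. Apply Lemma 2.2.

(ii) Let m₀ ≥ W(t₀, G₀). By minimality,

$$m_0\ge W(t_0,G_*)+(G_*-G_0)/P.$$

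If G₀ ≥ P, use the empty plan. Otherwise, if G₀ ≤ G_*, add an atom of mass (G_* − G₀)/P at t₀ to the given plan.

In the remaining case, delete the initial part of the given plan that gains G₀ − G_*. This part has mass at least (G₀ − G_*)/P. During the deleted part the reserve holds by monotonicity in t. Afterwards we have the same gain as in the given plan, and at least as much mass. □

**Theorem 2.9.** *(Know R_max, R_min and T, randomized upper bound) c(T, φ) ≤ 1 + Λ(T, φ).*

*Proof.* Fix k < 1 and define

$$h(u)=\min(u/\beta,\varphi),\qquad w(u)=\int_{\min(u,\varphi)}^{\varphi}\frac{ds}{h(s)},\qquad W_k(t,G)=w(Gt^{-1/k}).$$

We show that W_k is safe. Let P = t₀r and ρ = P t₀^{−1/k} ≤ φ. The convex function W_k(t₀, G) + G/P is minimized at G_* = βP, where W_k = w(βρ).

Define

$$J(u)=\max_{0<h\le\varphi}\frac{h^{1-k}-u^{1-k}}{h}.$$

The maximum is attained at h = h(u), so J′(u) = −(1−k)u^{−k}/h(u). For βρ ≤ u ≤ φ, define g(u) and t(u) by

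$$g(u)^{1-k}=P^{1-k}-rJ(u),\qquad t(u)=(g(u)/u)^k.$$

Since P^{1−k} = rρ^{−k} and h(u) ≥ ρ,

$$\Big(\frac{g(u)}u\Big)^{1-k}=r\min_{\rho\le h\le\varphi}\Big(\frac{\rho^{-k}-h^{-k}}{u^{1-k}}+\frac1h\Big).$$

Thus g is well defined, and t(u) is positive and nonincreasing. Substitution and differentiation give

$$g(\beta\rho)=\beta P,\qquad t(\beta\rho)=t_0,\qquad g(\varphi)=P,\qquad g'(u)=r\,t(u)/h(u).$$

The plan commits mass du/h(u) at time t(u). On reaching u, it has gain g(u) and remaining mass w(u). The part committed in (t, t₀] ends at some u with t(u) ≥ t. There g(u)t^{−1/k} ≥ u, so w(u) ≥ W_k(t, g(u)). The final gain is P. By Lemma 2.8(ii), W_k is safe.

For G ≤ βtφ, evaluating w gives

$$W_k(t,G)=\ell_k\big(\ln t,\ \ln(t\varphi/G)\big)+1-\beta+\beta\ln\beta.\tag{2}$$

Taking G = βtr in Lemma 2.8(i) yields c(T, φ) ≤ 1 + ℓ_k(ln T, ln φ). Take the infimum over k. □

For the lower bound, we let the value jump at random real times, starting from time T and value 1. The sequence R_j is read off at the times T − j.

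A *jump rule* assigns to each state (t, r) a random pair (τ, v). Either τ = v = 0 and there is no further jump, or 0 < τ < 1 and the next jump occurs at time tτ, to price trv. The new value rv/τ must lie in [r, φ]. The rule is *fair* if, in every state,

$$E[v;\ \tau\ge s]+s\Pr[\tau<s]\le1\qquad(0<s\le1).\tag{3}$$

In particular Ev ≤ 1. The *weighted chain* moves between states according to the measure v dPr, and is killed with the remaining probability. Write q = Pr[τ = 0] and use coordinates X = ln t, Y = ln(φ/r). Let V(X, Y) be the expected sum of q·(1 − 1/t)₊ over all states visited by the weighted chain, including its initial state (X, Y).

**Lemma 2.10.** *(Fair rules) For every fair rule, c(T, φ) ≥ V(ln T, ln φ).*

*Proof.* Allow at most N jumps. We claim, by induction on N, that no deterministic stopping rule earns more than the initial price in expectation, even if it sees the whole past of the process. This is clear for N = 0. Until the first jump, a rule is described by the time ts at which it stops if nothing has happened, where s = 0 means never. After that jump it earns at most the new price, by induction. Now (3) proves the claim. So every algorithm earns at most T.

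If the last state is (t, r), then C_* ≥ ⌊t⌋r ≥ tr(1 − 1/t)₊. The price after i jumps is Tv₁⋯v_i. Hence, for i < N, the event of exactly i jumps contributes to E C_* at least T times the i-th term of the series defining V. Let N → ∞. □

**Theorem 2.11.** *(Know R_max, R_min and T, randomized lower bound) c(T, φ) ≥ Λ − K ln(2 + Λ).*

*Proof.* The *basic rule* with parameter k draws σ with the defective density

$$e^{-\sigma-z(\sigma)}=-\frac{d}{d\sigma}e^{-kz(\sigma)}$$

and sets (τ, v) = (e^{−x(σ)}, e^{z(σ)}). By (1), there is no jump with probability α. At s = e^{−x(σ)}, the left side of (3) is

$$(1-e^{-\sigma})+e^{-x}e^{-kz}=1.$$

Cancel the jump if y > Y. This keeps the value at most φ. It preserves (3), because v ≥ 1, and it leaves q ≥ α.

Use this rule with k = k(Y/X) when X, Y > 0, and make no further jump otherwise. The weighted chain draws σ from the exponential distribution and moves to (X′, Y′) = (X − x, Y − y). It is killed if Y′ < 0, and we set V = 0 there. Since y ≥ σ, it leaves the open quadrant almost surely.

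Optional stopping now gives a comparison principle. Let D be a subset of the open quadrant, and let g be bounded on the states reachable from any given start. If g ≤ V off D, and

$$g(X,Y)-E\,g(X',Y')\le\alpha(1-e^{-X})\quad\text{on }D,\tag{4}$$

then g ≤ V everywhere.

Extend F by zero outside the quadrant, and write F′ = F(X′, Y′) ≤ F. Put ω = x/X + y/Y. By (1) and Lemma 2.6, ω ≤ (2σ+1)/F. We claim that

$$F-F'\le\alpha\sigma+O(F\omega^2),\tag{5}$$

with an absolute constant. If ω > 1/2, this follows from F′ ≥ 0. Otherwise θ′ = Y′/X′ lies in [θ/2, 2θ], with |θ′ − θ| ≤ 2θω, and

$$F-F'=\alpha\sigma+X'\big[\Phi(\theta)+\Phi'(\theta)(\theta'-\theta)-\Phi(\theta')\big].$$

If θ ≤ 1, the bracket vanishes. If θ > 1, Lemma 2.6 shows that the bracket is O(ω²) and that X′ ≤ eF. This proves (5).

Consequently E[F − F′] ≤ α(1 + C₀/F) for an absolute C₀. Let

$$\psi(u)=\int_0^u\Big(1-\frac{C_0+1}{s}\Big)_+ds.$$

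By convexity of ψ,

$$E[\psi(F)-\psi(F')]\le\alpha\Big(1-\frac{C_0+1}F\Big)_+\Big(1+\frac{C_0}F\Big)\le\alpha\Big(1-\frac1F\Big)_+\le\alpha(1-e^{-X}).$$

Apply the comparison principle to g = ψ(F) on the whole open quadrant. For an absolute K, it gives

$$V\ge\psi(F)\ge F-K\ln(2+F).\tag{6}$$

Lemma 2.10 completes the proof. □

### 2.5 Knowledge of R_min, R_max, and T: lower-order terms

Below the transition, Theorem 2.9 is sharp even in its additive constant.

**Theorem 2.12.** *(Lower bound below the transition) For φ ≤ T^{2−ε}, we have c(T, φ) ≥ 1 + (ln φ)/e − O(T^{−δ}), where δ > 0 and the implied constant depend only on ε.*

*Proof.* Assume φ > 1. We modify the basic rule with k = 1, for which y = σ. At value φ there are no further jumps. In any other state, put B = e^Y > 1 and keep the jumps with σ < Y. At the relative time s₁ = e^{−x(Y)} = e^{1−1/B}/B, no jump has occurred with probability S₁ = e^{−1+1/B}.

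For 1/B ≤ s ≤ s₁, let the probability of no jump so far be

$$S(s)=S_1(s/s_1)^{1/(B-1)}.$$

Every jump in this interval goes to value φ, so v = Bτ. No jump occurs after 1/B. Since d(sS) = Bs dS, equality holds in (3) down to s = 1/B, and the rule is fair. Moreover q = S(1/B) = 1/e and Ev = 1 − 1/(eB). The jumps to φ therefore have total weight (1 − 1/e)/B.

Now let X = ln T and Y = ln φ. The weighted chain takes ordinary steps with independent exponential σ₁, σ₂, … as long as their sum is below Y. The number N of these steps is Poisson with mean Y. It then moves to value φ, where q = 1, with probability 1 − 1/e. The expected sum of q is thus

$$\frac{1+Y}e+1-\frac1e=1+\frac Ye.$$

It remains to bound the loss from the factors (1 − 1/t)₊. Let Z = Σ_{i≤N} z(σ_i). The final price is at least Te^Z, so every visited time is at least Te^Z/φ. The loss is at most

$$E\big[(N+2)\min(1,e^{Y-X-Z})\big].$$

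We claim that Z ≥ Y/2 − εX/4, except with probability e^{−Ω(X)}. This is trivial if Y ≤ εX/2. Otherwise let n = ⌈Y − εX/4⌉ = Θ(X). The z(σ_i) are uniform on [0, 1]. By Chernoff bounds, except with probability e^{−Ω(X)}, both Σ_{i≤n} σ_i < Y and Σ_{i≤n} z(σ_i) ≥ n/2 − εX/8. These imply the claim.

On this event Y − X − Z ≤ −εX/4. Since E(N+2)² = O(X²), Cauchy–Schwarz bounds the loss by O(T^{−δ}). □

Above the transition, the curvature of F matters. For θ > 2, k = k(θ) and exponential σ, define

$$Q(\hat x,\hat z)=-\tfrac12\Phi''(\theta)\big((\theta-1)\hat x-\hat z\big)^2,\qquad \kappa(\theta)=\frac{E\,Q(x(\sigma),z(\sigma))}{\mu_x}.\tag{7}$$

The function κ is smooth. It is positive because Φ″ < 0, z is bounded, and x → ∞. We abbreviate its numerator to EQ. Below, Õ hides powers of ln X.

**Lemma 2.13.** *(Expansion) Let I ⊂ (2, ∞) be a compact interval, γ a smooth function on I, and X₀ ≥ 1. Let f be either of*

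$$f^\pm(X,Y)=F(X,Y)-\gamma(Y/X)\ln(X/X_0)\mp(1+X)^{-1/2}.$$

*Suppose X ≥ X₀ is large and θ = Y/X lies in a fixed compact subset of the interior of I. Put k = k(θ), a = f_X + f_Y and b = f_Y. Then (a, b) = (α, β) + Õ(1/X). For nonnegative x̂, ẑ = O(ln X),*

$$f(X,Y)-f(X-\hat x,Y-\hat x-\hat z)=a\hat x+b\hat z+\frac{Q(\hat x,\hat z)}X+\tilde O\Big(\frac{(\hat x+\hat z)^2}{X^2}\Big).\tag{8}$$

*The implied constants do not depend on X₀. Furthermore,*

$$a\mu_x+b\mu_z+\frac{EQ}X=\alpha+\frac{\mu_x(\kappa(\theta)-\gamma(\theta))}X\pm\frac{\mu_x}2(1+X)^{-3/2}.\tag{9}$$

*Proof.* The function F = XΦ(Y/X) has gradient (α − β, β). Its Hessian gives the term Q/X, and its third derivatives are O(X^{−2}). The first and second derivatives of f − F are Õ(X^{−1}) and Õ(X^{−2}). Taylor's theorem gives (8).

Since μ_y = θμ_x, we have aμ_x + bμ_z = (μ_x/X)(Xf_X + Yf_Y). Homogeneity and F(μ_x, μ_y) = α now give (9). □

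**Theorem 2.14.** *(Upper bound above the transition) For fixed θ₀ > 2, c(T, T^{θ₀}) ≤ Λ − κ(θ₀) ln ln T + O(1).*

*Proof.* Choose I with θ₀ in its interior. Choose a smooth γ supported in the interior of I, with 0 ≤ γ ≤ κ and γ(θ₀) = κ(θ₀). Let X₀ be a large constant. In the coordinates X = ln t and Y = ln(tφ/G), set

$$W=\min_{k\in k(I)}\big(W_k+\beta-\beta\ln\beta\big)+1-(1+X)^{-1/2}-\Delta,$$

where Δ = γ(Y/X) ln(X/X₀) for X > X₀, and Δ = 0 otherwise.

By (2), the minimum equals 1 + F when X is large and θ ∈ I. There F_X and F_Y are bounded away from zero, while Δ has gradient Õ(1/X). Each W_k is nondecreasing in X and Y. Hence W is nonnegative and nondecreasing in X and Y, and in particular it is a reserve.

We verify the hypothesis of Lemma 2.8(ii). The function W(t₀, G) + G/P is continuous and tends to infinity at both ends of (0, ∞). Let G_* be a minimizer, and let (X, Y) be the coordinates of (t₀, G_*).

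Suppose first that Δ = 0 at this point. Then W(t₀, G_*) = W_k(t₀, G_*) + d for some k and some constant d ≥ 0, and W ≤ W_k + d at all times t ≤ t₀. A plan for the safe reserve W_k therefore suffices.

Suppose now that Δ > 0, and use Lemma 2.13 with f = f⁺. We have W = f + 2 near (X, Y), and W ≤ f + 2 within distance O(ln X). Minimality gives G_* = bP.

We perturb the curve (1). Put k̂ = b/a = k + Õ(1/X) and L = 3 ln X. For 0 ≤ σ ≤ L define

$$\zeta(\sigma)=\frac{Q(x(\sigma),z(\sigma))-X^{-3/4}\sigma^2}{aX},$$

$$\hat z(\sigma)=\frac1{1-\hat k}\ln\Big(1+\frac{1-\hat k}{\hat k}\int_0^\sigma e^{-s+\zeta(s)}ds\Big),\qquad \hat x=\sigma-\zeta-\hat k\hat z.$$

Since x′ and z′ are bounded, ζ = O(σ²/X) and ζ′ = O(σ/X). It follows that x̂ − x and ẑ − z are Õ(σ/X). For large X₀,

$$\hat x'\ge1-\zeta'-e^{-\sigma+\zeta}\ge1-e^{-\sigma/2}-O(\sigma/X)\ge0\quad\text{on }[0,L].$$

The plan commits mass a dσ at time t₀e^{−x̂(σ)}. Its total mass aL is less than W(t₀, G_*). Since (e^{ẑ})′ = e^{−x̂}/k̂, its gain on reaching σ is bPe^{ẑ}. Its coordinates are then (X − x̂, Y − x̂ − ẑ). By (8), the reserve has fallen by at least

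$$a(\sigma-\zeta)+\frac{Q(x,z)}X+\tilde O(\sigma^2/X^2)=a\sigma+X^{-7/4}\sigma^2+\tilde O(\sigma^2/X^2)\ge a\sigma.$$

So the plan respects the reserve while it runs. It does so afterwards by monotonicity in t.

We still need the final gain to be at least P. Expanding the exponential gives

$$A:=\int_0^Le^{-\sigma+\zeta}d\sigma=1+\frac{EQ}{\alpha X}+O(X^{-7/4}),\qquad e^{\hat z(L)}=\frac{A+O(X^{-2})}{\beta(\hat k)}.$$

Because k is an interior minimizer of ℓ_k(μ_x, μ_y), with minimum α,

$$a\mu_x+b\mu_z=\frac{b}{\beta(\hat k)}\,\ell_{\hat k}(\mu_x,\mu_y)=\frac b{\beta(\hat k)}\big(\alpha+\tilde O(X^{-2})\big).$$

The final gain divided by P is therefore

$$be^{\hat z(L)}=\frac1\alpha\Big(a\mu_x+b\mu_z+\frac{EQ}X\Big)+O(X^{-7/4}).$$

By (9) and γ ≤ κ, this is at least 1 for large X₀. Hence W is safe.

Take G = t in Lemma 2.8(i). Monotonicity in X gives

$$c(T,T^{\theta_0})\le1+W(T,T)=\Lambda-\kappa(\theta_0)\ln\ln T+O(1).\qquad\square$$

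**Theorem 2.15.** *(Lower bound above the transition) For fixed θ₀ > 2, c(T, T^{θ₀}) ≥ Λ − κ(θ₀) ln ln T − O(1).*

*Proof.* Use the jump rule of Theorem 2.11. Choose compact intervals I′ and I ⊂ (2, ∞), with θ₀ interior to I′ and I′ inside the interior of I. Choose a smooth γ ≥ κ on I with γ(θ₀) = κ(θ₀) and γ ≥ K on I∖I′.

Take f = f⁻ with X₀ = 1, and let C₁ be a large constant. Put g = (f − C₁)₊ when X ≥ 1 and θ ∈ I, and g = 0 elsewhere. Let D = {g > 0, θ ∈ I′}.

Off D, either g = 0 or γ ≥ K. In the second case, (6) and 2 + F ≤ 3X give g ≤ V once C₁ ≥ 1 + K ln 3.

On D we have X ≥ C₁ − 1, so X is large. Steps with σ ≤ 3 ln X keep θ in I, and (8) applies to them. The other steps have probability X^{−3} and reduce g by at most X. By (9),

$$g(X,Y)-E\,g(X',Y')\le\alpha-\frac{\mu_x}2(1+X)^{-3/2}+\tilde O(X^{-2})\le\alpha(1-e^{-X}).$$

This is (4), so V ≥ g. Apply Lemma 2.10. □

This completes the proof of Theorem 2.3.

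## 3 Application

One motivation in [5] is a computation whose answer improves with time while the usefulness of any answer declines. Our upper bound does not need this decline to be linear.

**Corollary 3.1.** *(Arbitrary known discounts) Let d₀ ≥ ⋯ ≥ d_n > 0 be known. Suppose that stopping at step j earns d_jR_j, where the R_j ∈ [1, φ] are nondecreasing and revealed online. The optimal randomized competitive ratio is at most*

$$1+\Lambda(d_0/d_n,\varphi)\le1+\frac{\ln\varphi}e.$$

*For every φ, the last expression is the best bound that holds for all discount sequences.*

*Proof.* Put t_j = d_j/d_n and t_{n+1} = 0. In Lemma 2.8, commit ν((t_{j+1}, t_j]) at step j. The rest of that proof, and the proof of Theorem 2.9, apply to real times. Optimality follows from Theorem 2.12 with d_j = T − j and T → ∞. □

## 4 Conclusion

With knowledge of T, R_min and R_max, the randomized competitive ratio is asymptotic to Λ(T, φ) whenever both T and φ grow. For φ = T^θ with θ ≠ 2, we have determined it up to an additive constant, and up to o(1) when θ < 2.

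Two questions remain open. At φ = T², our bounds differ by an additive O(log log T). When T is unknown, the ratio is Θ(log φ), but we have only placed its leading constant between 0.405 and 1.
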